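# The Round Complexity and Locality of Pricing for Viral Advertising with Concave Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser can start a cascade in a social network by paying users to share a message. In the model of Zhang, Qian, Li and Lu, a budget is divided among $n$ users, and each accepts with a probability that is a concave function of the price. Greedy pricing has a constant approximation guarantee, but it is sequential and global. Uniform and degree-proportional pricing are immediate and local, but have no such guarantee.

We show that what a constant guarantee requires is governed by one parameter of the acceptance curves, their *depth* $D$, which is obtained by iterating the curves. For every family of concave curves and every monotone submodular influence function given by a value oracle, $(1-1/e-\varepsilon)$-approximate prices can be found in $O_\varepsilon(D(n))$ rounds of parallel queries. With polynomially many queries, any constant ratio needs $\Omega(D(\lfloor\sqrt n\rfloor))$ rounds. In the Coverage model on directed graphs of maximum degree $\Delta$, it is necessary and sufficient for each price to depend on $\Theta_\varepsilon(D(\Delta))$ hops of the network, when two global numbers are shared. For square-root curves the bounds are $\Theta(\log\log n)$ rounds and $\Theta(\log\log\Delta)$ hops. This is exponentially fewer rounds than influence maximization with fixed costs allows. If the budget limits the expected payment instead of the sum of the offers, the same bounds hold for the class of all concave curves.

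**Keywords:** Viral advertising · Pricing · Adaptive complexity · Local algorithms

## 1 Introduction

A viral campaign begins with offers. The advertiser proposes a reward to each user, some users agree to share the advertisement, and it then travels along social links. Zhang, Qian, Li and Lu [18] argued that users have no fixed cost for sharing. They modeled the probability of acceptance as a concave function of the price, and asked how to divide a budget so that the expected spread is largest.

The strategies they compare lie at two extremes. *Uniform* offers everyone the same price, and *Proportional* offers prices proportional to degrees. Both set all prices at once and look no further than a user's neighbors. *DiscreteGreedy* performs much better, but it hands out about $n$ pieces of the budget one after another, comparing all users for each piece.

This leaves two questions about the trade-off between performance and efficiency. How many times must the advertiser re-evaluate influence before the prices are good? How far into the network must one look to price a user? We show that both answers are determined by the acceptance curve.

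Suppose a user currently accepts with probability $x$. Her expected contribution is proportional to $x$, and it justifies a price $\theta x$ for some rate $\theta$. At that price she accepts with probability $F(\theta x)$, which justifies a higher price, and so on. The *depth* $D(n)$ is the largest $r$ for which this iteration, started at $1/n$, can grow by a factor of $r$ in each of its first $r$ steps.

### 1.1 Our Results

Fix any family of continuous, nondecreasing, concave acceptance curves, known to the advertiser.

- **Rounds.** For every monotone submodular influence function given by a value oracle, we find $(1-1/e-\varepsilon)$-approximate prices in $O_\varepsilon(D(n))$ rounds of polynomially many queries (Theorem 3). With $R$ such rounds, no algorithm for this class has a ratio above $O((R+1)/D(\lfloor\sqrt n\rfloor))$ (Theorem 2).
- **Locality.** In the Coverage model with maximum degree $\Delta$, our strategy computes each price from a neighborhood of radius $O_\varepsilon(D(\Delta))$ and two global numbers (Theorem 3). On directed graphs, every rule of radius $R$ has ratio $O((R+1)/D(\Delta))$, even if it is designed for the instance at hand (Theorem 1).
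- **Concrete curves.** We evaluate the depth in the cases below (Theorems 4 and 5). In each of the first four, the upper and lower bounds match up to constant factors for fixed $\varepsilon$.

| Acceptance curves | Depth $D(n)$ |
|---|---|
| $F(0)=0$ and $0<F'(0)<\infty$, such as $p/\tau$ | $\Theta(\log n/\log\log n)$ |
| $(p/\tau)^\alpha$ for fixed $0<\alpha<1$ | $\Theta(\log\log n)$ |
| All concave curves, with a budget on expected payment | $\Theta(\log\log n)$ |
| $1/(1+\frac12\ln(1/p))$ for $p\le1$ | $\Theta(\log^* n)$ |
| $F(0)\ge c$ for fixed $c>0$ | $O(1)$ |

### 1.2 Related Work

Kempe, Kleinberg and Tardos [14] formulated influence maximization as a submodular problem. Divisible incentives were studied by Demaine et al. [8], Zhang et al. [18] and Yang et al. [17]. We use the model of [18], but none of its theorems.

Balkanski and Singer [4] introduced the *adaptive complexity* of submodular maximization. They showed that a constant ratio under a cardinality constraint needs $\Omega(\log n/\log\log n)$ rounds, which corresponds to the first row of the table. The ratio $1-1/e-\varepsilon$ was reached in $O_\varepsilon(\log n)$ rounds in [3, 9, 12], and Li, Liu and Vondrák [16] proved lower bounds in terms of $\varepsilon$. The closest algorithms to ours are those of Chekuri and Quanrud [6] and of Ene, Nguyen and Vladu [10]. They handle continuous functions with diminishing returns, and give $O_\varepsilon(\log n)$ rounds for pricing regardless of the curves. This is the best published bound we know of.

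Kuhn, Moscibroda and Wattenhofer [15] proved *locality* bounds for covering and packing problems. We know of no earlier characterization of either rounds or locality in terms of the acceptance curves.

We borrow several techniques. Hidden layers come from [4], and lifting a class structure to high girth comes from [15]. Decreasing thresholds are used in [1], and testing the gradient at a future point is used in [10]. Our balance between step size and number of steps resembles [5]. Updates proportional to present contributions appear in proportional response dynamics [19], and doubly logarithmic convergence of a power iteration appears in the computation of Lewis weights [7].

## 2 Preliminaries

The users form the node set $\mathcal N=\{1,\dots,n\}$ of a directed graph, with $n\ge2$. Vectors are compared coordinatewise, and $|p|=\sum_i p_i$.

### 2.1 Pricing Model

A *curve* is a continuous, nondecreasing, concave function $F:[0,\infty)\to[0,1]$. A curve given by a formula stays at 1 once it reaches 1. We write $F'$ for the right derivative, which is nonincreasing and right-continuous and tends to 0. We allow $F'(0)=\infty$ and put $0\cdot\infty=0$.

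User $i$ accepts the price $p_i$ with probability $F_i(p_i)$, independently of the others. The curves are known and belong to a family $\mathcal F$.

**Definition 1.** *Let $\Delta\ge2$ be an integer. An $(r,L)$-chain of a curve $F$ is a sequence $x_0,\dots,x_r$ such that, for some $\theta>0$,*
$$x_0=1/\Delta,\qquad x_{t+1}=F(\theta x_t)\ge Lx_t\quad(0\le t<r).$$
*The depth $D(\Delta)$ is the largest positive integer $r$ such that some $F\in\mathcal F$ has an $(r,r)$-chain. It is 1 if there is no such integer.*

Since $x_r\le1$, we have $D(\Delta)^{D(\Delta)}\le\Delta$. In particular, $D(\Delta)\le\log_2\Delta$.

### 2.2 Information Diffusion Models

If the set $S$ of users accepts, the spread is $\sigma(S)$. We assume that $\sigma$ is monotone and submodular with $\sigma(\emptyset)=0$, and write $\sigma_i=\sigma(\{i\})$. This includes the Independent Cascade (IC) and Linear Threshold (LT) models [14].

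*Coverage model.* Here $\sigma(S)=|\bigcup_{i\in S}N(i)|$, where $N(i)$ consists of $i$ and its out-neighbors. As in the objective of [18], a user who accepts counts as reached.

### 2.3 Problem and Optimization Objective

Let $S$ be the random set that accepts the prices $p$. The expected spread and the *marginal influence* of user $i$ are
$$f(p)=\mathbb E\,\sigma(S),\qquad g_i(p)=\mathbb E\,[\sigma(S\cup\{i\})-\sigma(S\setminus\{i\})].$$
Given a budget $B>0$, let $OPT=\max\{f(p):p\ge0,\ |p|\le B\}$. Monotonicity and submodularity give
$$\max_i\sigma_iF_i(B)\le OPT\le\sum_i\sigma_iF_i(B).\tag{1}$$

Each $g_i$ is nonincreasing in $p$ and takes values in $[0,\sigma_i]$. For $u\ge0$, let $u_{<i}=(u_1,\dots,u_{i-1},0,\dots,0)$. Raising one price at a time gives
$$f(p+u)-f(p)=\sum_i\big(F_i(p_i+u_i)-F_i(p_i)\big)\,g_i(p+u_{<i}).\tag{2}$$
Both factors in each term are nonnegative and nonincreasing in $p$. Hence $f$ is monotone, and for $q\ge p$ and every positive integer $c$,
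$$f(q+cu)-f(q)\le c\,\big(f(p+u)-f(p)\big).\tag{3}$$

**Rounds.** An algorithm has $R$ rounds if it queries values of $\sigma$ in $R$ batches, each depending only on the answers to earlier batches. Computations with the curves require no queries.

**Radius.** The $R$-ball of a user is the rooted subgraph induced by the nodes within $R$ hops of her, together with their curves. Hops ignore edge directions. Every node also receives an independent uniform random label. A *rule of radius $R$* maps labeled $R$-balls, up to isomorphism, to prices, and must respect the budget in expectation. The map may be chosen with full knowledge of the instance, before the labels are drawn. Uniform has radius 0 and Proportional has radius 1.

## 3 Hardness

Both lower bounds hide the useful users behind layers of less useful ones. A chain supplies the sizes of the layers.

**Lemma 1.** *Suppose $F$ has a $(4\ell,L)$-chain with $\ell\ge1$ and $L\ge2$. Then there are $b>0$ and powers of two $\Delta\ge k_0>\dots>k_\ell\ge1$ such that, for $0\le t<\ell$,*
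$$k_{t+1}\le k_t/L^3,\qquad k_{t+1}F(Lb/k_t)\le L^{-2},\qquad k_\ell F(b/k_\ell)\ge1/2.\tag{4}$$

*Proof.* Let $k_t$ be the largest power of two not exceeding $1/x_{4t}$, and put $b=k_\ell\theta x_{4\ell-1}\le\theta/L$. Then $k_{t+1}/k_t\le2L^{-4}\le L^{-3}$. By concavity,
$$F(Lb/k_t)\le F(2\theta x_{4t})\le2x_{4t+1}.$$
Together with $k_{t+1}\le1/(L^3x_{4t+1})$, this gives the second inequality. Finally, $k_\ell F(b/k_\ell)=k_\ell x_{4\ell}\ge1/2$. □

### 3.1 Local Rules

**Theorem 1.** *Suppose $4(R+1)\le D(\Delta)$. There is a Coverage instance on a directed graph with maximum degree at most $\Delta$ and $\Delta^{O(R+1)}$ nodes, all with the same curve from $\mathcal F$, on which every rule of radius $R$ has expected spread at most*
$$\frac{12(R+1)}{D(\Delta)}\,OPT.$$

*Proof.* Put $\ell=R+1$ and $L=D(\Delta)\ge4\ell$. Take $F$, $b$ and $k_0,\dots,k_\ell$ from Lemma 1.

**The classes.** Define $c_\ell=k_\ell$, $c_{\ell-1}=k_{\ell-1}$, and
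$$c_{s-1}=k_{s-1}-(c_s-c_{s+1})(L+\ell-s-1)\qquad(s=\ell-1,\dots,1).\tag{5}$$
By downward induction, $k_t/2\le c_t\le k_t$ and $c_t>c_{t+1}$. Indeed, the subtracted term lies between 0 and $2Lk_s\le k_{s-1}/2$.

We build a bipartite multigraph with *source* classes $U_1,\dots,U_{\ell+1}$ and *audience* classes $Y_1,\dots,Y_{\ell+1}$. For $t\le\ell$, let $|U_t|=k_{t-1}$ and $|Y_t|=k_0$. Let $|U_{\ell+1}|=Lk_\ell$ and $|Y_{\ell+1}|=Lk_0$. Every node of $Y_t$ receives

- $c_{t-1}$ edges from $U_t$, and
- $c_s-c_{s+1}$ edges from $U_s$, for each $1\le s\le t-2$.

The number of edges from $U_s$ to $Y_t$ is divisible by $|U_s|$, since each $k_j$ divides $k_0$. We share these edges equally among the nodes of $U_s$. By (5), exactly $k_{s-1}|Y_s|$ edges leave $U_s$, so every source has degree $k_0$. Every audience node has degree $c_0$ or $c_1$, both at most $k_0$.

**Removing short cycles.** Erdős and Sachs [11] proved that for $k,\gamma\ge3$ there is a $k$-regular graph with girth at least $\gamma$ and $k^{O(\gamma)}$ nodes. Taking a bipartite double cover gives a simple $k_0$-regular bipartite graph $H$ with girth above $2R+1$ and $\Delta^{O(R+1)}$ nodes. By König's theorem, both $H$ and our multigraph have proper edge colorings with $k_0$ colors.

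Replace each node $v$ by the pairs $(v,a)$ with $a\in H$. Replace each edge $u\to v$ by the edges $(u,a)\to(v,a')$, where $aa'$ is an edge of $H$ of the same color. A cycle in the new graph projects to a closed non-backtracking walk in $H$. So the new graph is simple and its $R$-balls are trees.

All class sizes have been multiplied by $|H|$, and the number of edges between a node and a class is unchanged. As $L\le\Delta$, there are $\Delta^{O(R+1)}$ nodes. Write $m=|Y_{\ell+1}|$ in the new graph. Every other class has at most $m/L$ nodes.

**Equal balls.** The level-0 *type* of a node says whether it is a source. Its level-$(j+1)$ type consists of its level-$j$ type and the multiset of level-$j$ types of its neighbors. Nodes of one class have equal types at every level.

We claim that at level $j$, the classes $U_t$ with $t>j$ share a type, and so do the classes $Y_t$ with $t>j$. This is clear for $j=0$. Assume it for $j$, and let $t\ge j+2$. A node of $U_t$ has $k_0$ neighbors, all in audience classes of index above $j$. A node of $Y_t$ has $c_s-c_{s+1}$ neighbors in $U_s$ for each $s\le j$, and $c_{j+1}$ neighbors in source classes of index above $j$. Neither description depends on $t$, which proves the claim.

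Two nodes with the same level-$R$ type have isomorphic $R$-balls. To see this, match the two trees outward from their roots, pairing nodes at distance $j$ that have the same level-$(R-j)$ type. The children of paired nodes can be paired in turn, because their neighbor multisets agree and so do the types of their parents. Thus nodes of one class have isomorphic balls, and so do all nodes of $U_\ell\cup U_{\ell+1}$.

**The spread.** Let $B=bm/k_0$. Dividing it equally over $U_{\ell+1}$ gives the price $b/k_\ell$. By (4), each node of $Y_{\ell+1}$ is then reached with probability at least $1-e^{-1/2}$. So $OPT\ge m/3$.

Now consider a rule of radius $R$. For $s\le\ell$, all nodes of $U_s$ have the same expected price, which is at most $B/|U_s|=Lb/k_{s-1}$. By Jensen's inequality and (4), each accepts with probability at most $1/(L^2k_s)$. The bound for $U_\ell$ also holds for $U_{\ell+1}$. Similarly, a node of $Y_{\ell+1}$ accepts with probability at most $F(b/k_0)\le L^{-2}$.

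By the union bound, a node of $Y_{\ell+1}$ is reached with probability at most $(\ell+1)/L^2$. Even if all other nodes are reached, the expected spread is at most
$$(2\ell+1)m/L+(\ell+1)m/L^2\le4\ell m/L.\qquad\square$$

This graph has no directed path of length two. So Theorem 1 also holds for the IC model, with all edge probabilities equal to 1.

### 3.2 Parallel Algorithms

**Theorem 2.** *Let $n$ be sufficiently large, let $\Delta=\lfloor\sqrt n\rfloor$, and suppose $4(R+1)\le D(\Delta)$. Consider a randomized algorithm with $R$ rounds and at most $2^{n^{1/4}}$ queries. There is an instance with $n$ users, a monotone submodular $\sigma$ and a common curve from $\mathcal F$ on which its expected spread is at most*
$$\frac{50(R+1)}{D(\Delta)}\,OPT.$$

*Proof.* Again put $\ell=R+1$ and $L=D(\Delta)$, and apply Lemma 1. Let $K=\lfloor\sqrt n/2\rfloor$ and $B=Kb$. Partition a fixed set of $K\sum_tk_t\le n$ users uniformly at random into layers $U_0,\dots,U_\ell$ with $|U_t|=Kk_t$. The other users have no influence.

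Write $z_t=|S\cap U_t|/K$. For $t<\ell$, let $\beta_t=8Lk_{t+1}/k_t\le1$ and $\phi_t(z)=\min\{z,\ 1/L+\beta_tz\}$. Define
$$\sigma(S)=\min\Big\{1,\ \sum_{j<\ell}\phi_j(z_j)+z_\ell\Big\},\qquad \sigma^{(t)}(S)=\min\Big\{1,\ \sum_{j\le t}\phi_j(z_j)+\sum_{j>t}z_j\Big\}.$$
The function $\sigma$ is monotone submodular, being a truncated sum of nondecreasing concave functions of cardinalities. The function $\sigma^{(t)}$ depends only on $U_0,\dots,U_t$.

**One layer per round.** Fix $t<\ell$, the layers $U_0,\dots,U_{t-1}$ and a set $S$. We claim that $\sigma(S)=\sigma^{(t)}(S)$ except with probability $e^{-K/(6L)}$. Let $\mu=\mathbb Ez_t$. We use Chernoff bounds, which hold for sampling without replacement [13].

- If $\mu\ge2/\beta_t$, then $z_t\ge1/\beta_t$ except with probability $e^{-K/4}$. In that event both functions equal 1.
- Otherwise, $\mathbb E\sum_{j>t}z_j\le2\mu k_{t+1}/k_t\le1/(2L)$. So $\sum_{j>t}z_j\le1/L$ except with probability $e^{-K/(6L)}$. In that event $\phi_j(z_j)=z_j$ for $t<j<\ell$, and the functions agree.

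Fix the algorithm's random bits, and simulate it by answering round $t+1$ with $\sigma^{(t)}$. We may assume that it respects the budget and the query limit whatever the answers are. The simulated queries of round $t+1$ depend only on $U_0,\dots,U_{t-1}$. Hence the real and simulated runs differ with probability at most $2^{n^{1/4}}e^{-K/(6L)}\le L^{-2}$. The simulated output depends only on $U_0,\dots,U_{\ell-2}$.

**The spread.** Let $S$ be the set that accepts the simulated prices. By concavity, the average acceptance probability on any set $U$ is at most $F(B/|U|)$. So (4) gives
$$\beta_t\,\mathbb Ez_t\le\beta_tk_tF(b/k_t)\le8/L\qquad(t<\ell).$$
Given $U_0,\dots,U_{\ell-2}$, the prices are fixed and $U_\ell$ is a uniformly random subset of $U_{\ell-1}\cup U_\ell$ of its size. Thus $\mathbb Ez_\ell\le k_\ell F(b/k_{\ell-1})\le L^{-2}$. As $\sigma\le1$, the expected spread of the real run is at most $9\ell/L+2L^{-2}\le10\ell/L$. Averaging over the random bits as well, some partition satisfies this bound.

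For every partition, offering $b/k_\ell$ to each user of $U_\ell$ makes $Kz_\ell$ binomial with mean at least $K/2$. Then $z_\ell\ge1/4$ with probability at least $1-e^{-K/16}$, so $OPT\ge1/5$. □

Since $D(\Delta)\le\log_2\Delta$, repeated squaring shows that $D(\Delta^2)\le3D(\Delta)$ for infinitely many $\Delta$. Hence, for every family with $D(n)\to\infty$, Theorem 2 excludes a constant ratio in $o(D(n))$ rounds of polynomially many queries.

## 4 An Ascending Price Process

Raising many prices at once is risky, because users reduce each other's marginal influence. However, the present contributions $F_i(p_i)g_i(p)$ sum to at most $f(p)$. So little is lost by raising each price by a small fraction of the user's present contribution. Our process makes this raise for every user who is still worth paying more. It also tests a much larger raise, and keeps the part that remains profitable.

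**Parameters.** Let $\Delta=n$ in general. In the Coverage model, let $\Delta\ge2$ instead be a bound on the degrees. Let $1/\delta\ge8$ be an integer, and put
$$M=D(\Delta)+1/\delta,\qquad T=M+M/\delta^4.$$

We need one property of $\Delta$. Suppose $p\le p'$, and $F_j(p'_j)\le\delta/\Delta$ whenever $p'_j\ne p_j$. Then
$$g_i(p')\ge(1-\delta)\,g_i(p)\quad\text{for all }i.\tag{6}$$
Indeed, each refusal probability $1-F_j(p_j)$ retains at least a $1-\delta/\Delta$ fraction of its value. In general, the probability of each outcome contains at most $n$ such factors. In the Coverage model,
$$g_i(p)=\sum_{v\in N(i)}\ \prod_{j\ne i:\,v\in N(j)}\big(1-F_j(p_j)\big),\tag{7}$$
and each product has at most $\Delta$ factors.

The process uses estimates $\tilde g_i\ge0$ of the marginal influences. Until Section 5.2, we assume that every estimate satisfies
$$g_i(p)-\delta^2\sigma_i/n\le\tilde g_i(p)\le g_i(p).\tag{8}$$

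**Algorithm 1.** *Ascend*$(p,\lambda)$, for a threshold $\lambda>0$

1. Estimate $\tilde g=\tilde g(p)$. Set each $p_i$ to the least $u\ge p_i$ with $F_i(u)\ge\delta/\Delta$ or $(1-\delta)\tilde g_iF_i'(u)\le\lambda$.
2. Set $A\leftarrow\mathcal N$, and repeat the following $T$ times.
   - (a) Estimate $\tilde g(p)$. Remove from $A$ every $i$ with $\tilde g_i(p)F_i'(p_i)\le\lambda$.
   - (b) Let $s_i=F_i(p_i)\tilde g_i(p)/\lambda$ for $i\in A$, and $s_i=0$ otherwise.
   - (c) Let $y=p+Ms$, and estimate $\tilde g(y)$.
   - (d) Set each $p_i$ to the least $u\in[p_i+\delta^2s_i,\ y_i]$ with $\tilde g_i(y)F_i'(u)\le\lambda$, or to $y_i$ if there is none.
3. Return $p$.

All prices in a step change simultaneously. Write $p^t,s^t,y^t$ for the vectors of iteration $t=0,\dots,T-1$, and $p^T$ for the output. Then
$$p^t+\delta^2s^t\le p^{t+1}\le y^t.\tag{9}$$
The *path* of the process joins the input, $p^0,\dots,p^T$ by line segments. We first show that money spent along the path earns nearly the rate $\lambda$.

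**Lemma 2.** *If $p^{\rm in}$ is the input and $q$ is any point of the path, then*
$$\lambda\,(|q|-|p^{\rm in}|)\le f(q)-f(p^{\rm in})+\delta^2f(q).$$

*Proof.* In a step from $p$ to $p'$, call the raise of user $i$ *profitable* if $g_i(p')F_i'(u)\ge\lambda$ for all $u\in[p_i,p_i')$. By (2), the step increases $f$ by at least $\lambda$ times the sum of its profitable raises. The same holds for a step cut short at $q$. It remains to bound the other raises.

All raises in line 1 are profitable, by (6) and (8). A raise in line 2(d) that exceeds $\delta^2s_i^t$ is profitable, because $g_i(p^{t+1})\ge\tilde g_i(y^t)$. After an unprofitable raise, the user is removed at the next test in line 2(a). So each user $i$ has at most one unprofitable raise. If it occurs in iteration $t(i)$, its size is at most
$$\frac{\delta^2}{\lambda}\,F_i\big(p_i^{t(i)}\big)\,g_i\big(p^{t(i)}\big).$$

Consider the users whose unprofitable raise begins before $q$, in order of nondecreasing $t(i)$. Start with the acceptance probabilities of all users equal to zero, and give each of these users in turn the probability $F_i(p_i^{t(i)})$. At the turn of $i$, no probability exceeds its value under $p^{t(i)}$. So the expected spread rises by at least $F_i(p_i^{t(i)})g_i(p^{t(i)})$. At the end, no probability exceeds its value under $q$. Hence these products sum to at most $f(q)$. □

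The next lemma shows that $T$ iterations use up almost all opportunities at rate $\lambda$. This is where the depth enters.

**Lemma 3.** *If the output $q$ satisfies $|q|\le B$, then $\lambda B\ge(1-4\delta)OPT-f(q)$.*

*Proof.* Let $p^*$ be optimal, and define
$$w_i=F_i(q_i+p_i^*)-F_i(q_i),\qquad a_i=g_i(q+p^*_{<i}),\qquad a_i^t=g_i(q+Ms^t+p^*_{<i}).$$
By (2),
$$\sum_ia_iw_i=f(q+p^*)-f(q)\ge OPT-f(q).\tag{10}$$
We have $a_i^t\le a_i$ and $a_i^t\le g_i(y^t)$. By (2), concavity and monotonicity,
$$\sum_ia_i^tw_i\ge f(q+Ms^t+p^*)-f(q+Ms^t)\ge f(q+p^*)-f(q+Ms^t).$$
Subtract this from the equality in (10), and use (3) and (9):
$$\sum_i(a_i-a_i^t)w_i\le f(q+Ms^t)-f(q)\le\frac M{\delta^2}\big(f(p^{t+1})-f(p^t)\big).$$
Since $f(q)\le OPT$, summing over $t$ gives
$$\sum_t\sum_i(a_i-a_i^t)w_i\le\frac M{\delta^2}\,OPT.\tag{11}$$
We now bound $\sum_ia_iw_i$ over three groups of users.

**Users with $a_i<\delta\sigma_i/n$.** As $w_i\le F_i(B)$, they contribute at most $\delta\,OPT$, by (1).

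**Users with $(1-2\delta)a_iF_i'(q_i)\le\lambda$.** By concavity, $a_iw_i\le\lambda p_i^*/(1-2\delta)$. They contribute at most $\lambda B/(1-2\delta)$.

**The remaining users.** Fix such a user $i$, and put $h=(1-2\delta)a_i$ and $\theta=Mh/\lambda$. For all $u\le q_i$,
$$hF_i'(u)>\lambda,\qquad\text{and hence}\qquad F_i(u)\ge Mu/\theta.\tag{12}$$
By (8), every estimate at a point $p\le q$ satisfies $\tilde g_i(p)\ge(1-\delta)a_i$, so $(1-\delta)\tilde g_i(p)\ge h$. Therefore line 1 ends with $F_i(p_i^0)\ge\delta/\Delta$, and $i$ never leaves $A$.

Call iteration $t$ *good* for $i$ if $a_i^t\ge(1-\delta)a_i$. In a good iteration, $\tilde g_i(y^t)\ge h$. Since $p_i^{t+1}\le q_i$, (12) shows that the stopping condition in line 2(d) fails at $p_i^{t+1}$. So the full raise is taken:
$$q_i\ge p_i^{t+1}=y_i^t\ge\theta F_i(p_i^t).\tag{13}$$

By (12) and (13), the acceptance probability of $i$ after her first good iteration is at least $M\delta/\Delta\ge1/\Delta=:x_0$. Suppose it is at least $x_j$ before a later good iteration. Then $\theta x_j\le q_i$, and afterwards the probability is at least
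$$x_{j+1}:=F_i(\theta x_j)\ge Mx_j.$$
Thus $M+1$ good iterations would produce an $(M,M)$-chain of $F_i$. This is impossible, since $M>D(\Delta)$.

So at least $T-M=M/\delta^4$ iterations are not good for $i$, and $\sum_t(a_i-a_i^t)\ge Ma_i/\delta^3$. All terms of (11) are nonnegative, so the remaining users contribute at most $\delta\,OPT$.

Combining the three bounds with (10) gives
$$\lambda B\ge(1-2\delta)\big((1-2\delta)OPT-f(q)\big)\ge(1-4\delta)OPT-f(q).\qquad\square$$

## 5 Pricing Strategies for Viral Advertising

### 5.1 An Ascending Strategy

We run the process with decreasing thresholds. The parameter $V$ is a guess for $OPT$.

**Algorithm 2.** *AscendingPricing*$(V)$

1. Set $p\leftarrow0$.
2. For $j=1,\dots,1/\delta-1$, set $p\leftarrow\textit{Ascend}(p,\lambda_j)$, where $\lambda_j=(1-j\delta)V/B$.
3. Join the paths of these calls. Return the first point with $|p|=B$, or the last point if there is none.

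**Lemma 4.** *If $0<OPT\le V\le2\,OPT$, the output has spread at least $(1-1/e-7\delta)OPT$.*

*Proof.* Put $W=(1-6\delta)OPT$. The last threshold satisfies $\lambda B=\delta V\le2\delta\,OPT$. So if the path never reaches the budget, Lemma 3 gives a spread of at least $W$.

Otherwise, cut the path at the output. Let $0=q^0,q^1,\dots,q^J$ be the endpoints of the calls, the last possibly cut short. Let $\eta_j=(|q^j|-|q^{j-1}|)/B$, so that $\sum_j\eta_j=1$.

We have $\lambda_{j-1}B\ge(1-4\delta)OPT-f(q^{j-1})$. For $j\ge2$ this is Lemma 3, and for $j=1$ it holds with $\lambda_0=V/B$. Hence $\lambda_jB\ge W-f(q^{j-1})$. Lemma 2 now gives
$$W-f(q^j)\le(1-\eta_j)\big(W-f(q^{j-1})\big)+\delta^2OPT.$$
As $J\le1/\delta$ and $\prod_j(1-\eta_j)\le1/e$, we obtain $W-f(q^J)\le W/e+\delta\,OPT$. □

### 5.2 How Many Rounds and Hops?

**Theorem 3.** *Let $0<\varepsilon<1$, and let all curves belong to $\mathcal F$.*

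*(a) For every monotone submodular $\sigma$ given by a value oracle, a randomized algorithm with $O(D(n)/\varepsilon^6)$ rounds and $\mathrm{poly}(n/\varepsilon)$ queries returns feasible prices. With probability at least $1-1/n$, their spread is at least $(1-1/e-\varepsilon)OPT$.*

*(b) In the Coverage model with maximum degree at most $\Delta$, a deterministic rule of radius $O(D(\Delta)/\varepsilon^6)$ attains the same spread. Given $\mathcal F$, $\Delta$ and $\varepsilon$, the rule depends on the instance only through two numbers shared by all users.*

*Proof.* Take $1/\delta=\lceil8/\varepsilon\rceil$. We may assume $OPT>0$. Algorithm 2 estimates the vector $g$ at most $(2T+1)/\delta=O(D(\Delta)/\varepsilon^6)$ times.

(a) Query all $\sigma_i$ in one round, and let $V_0=\max_i\sigma_iF_i(B)$. By (1), one of the values $V=2^jV_0$ with $0\le j\le\lceil\log_2n\rceil$ lies in $[OPT,2\,OPT]$. Run Algorithm 2 for all of them in parallel.

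Each $g_i(p)$ is the mean of a random variable in $[0,\sigma_i]$ that can be sampled with two queries. By Hoeffding's inequality [13], polynomially many samples make all empirical means accurate to $\delta^2\sigma_i/(2n)$, with probability at least $1-1/(2n)$. Subtracting this margin and taking the positive part gives (8). Each vector of estimates takes one round.

One more round compares the outputs. With $S_{<i}=S\cap\{1,\dots,i-1\}$,
$$f(p)=\sum_iF_i(p_i)\,\mathbb E\,[\sigma(S_{<i}\cup\{i\})-\sigma(S_{<i})].$$
With probability at least $1-1/(2n)$, sampling estimates all these expectations to within $\delta^2\sigma_i/n$. By (1), this determines the spread of each output to within $\delta^2OPT$. The output with the largest estimate has spread at least $(1-1/e-8\delta)OPT$, by Lemma 4.

(b) Formula (7) gives $g_i(p)$ exactly from the 2-ball of $i$ and the current prices in it. All other operations of Algorithm 1 concern one user at a time. So after $k$ evaluations of $g$, the price of a user is determined by her $2k$-ball and by $V/B$. Parametrize the path by the step number, interpolating linearly. The two shared numbers are $V/B$, for some $V\in[OPT,2\,OPT]$, and the time at which Algorithm 2 cuts the path. □

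## 6 Evaluations

Theorems 1 to 3 reduce both questions to a calculation in one dimension. We carry it out for several families, including all three curves in the experiments of [18]. Their linear and degree-dependent curves fall under (a) below, and their square-root curve falls under (b).

**Theorem 4.**

*(a) Every family has $D(\Delta)=O(\log\Delta/\log\log\Delta)$. This is tight if the family contains a curve with $F(0)=0$ and $0<F'(0)<\infty$.*

*(b) Fix $0<\alpha<1$. If every curve satisfies $F(\rho u)\le\rho^\alpha F(u)$ for all $\rho\ge1$ and $u>0$, then $D(\Delta)\le1+\log_{1/\alpha}\log_2\Delta$. The curve $(u/\tau)^\alpha$ has depth $(1+o(1))\log_{1/\alpha}\log_2\Delta$.*

*(c) The curve equal to $1/(1+\frac12\ln(1/u))$ on $(0,1]$ has depth $\Theta(\log^*\Delta)$.*

*(d) If every curve has $F(0)\ge c$ for a fixed $c>0$, then $D(\Delta)=O(1)$.*

*Proof.* (a) The upper bound follows from $D^D\le\Delta$. For the lower bound, take $\theta=r/F(1)$ and $C=F'(0)/F(1)$. Then $x_t\le(Cr)^t/\Delta$, and concavity gives $x_{t+1}\ge rx_t$ whenever $\theta x_t\le1$. So an $(r,r)$-chain exists if $\theta(Cr)^r\le\Delta$.

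(b) The ratios $\rho_t=x_{t+1}/x_t$ of an $(r,r)$-chain satisfy $\rho_0\le\Delta$ and
$$\rho_{t+1}=F(\rho_t\theta x_t)/F(\theta x_t)\le\rho_t^\alpha.$$
For $r\ge2$ this gives $2\le\Delta^{\alpha^{r-1}}$, which is the upper bound. For the power curve, $\theta=\tau$ gives $x_t=\Delta^{-\alpha^t}$. This is an $(r,L)$-chain whenever $L\le\Delta^{(1-\alpha)\alpha^{r-1}}$, and taking $L=r$ gives the lower bound.

(c) Let $\psi(v)=1+\frac12\ln v$. It takes $r^*=\Theta(\log^*\Delta)$ applications of $\psi$ to bring $\Delta$ below 2. The curve satisfies $F(\rho u)\le\psi(\rho)F(u)$ for $\rho\ge1$. So $\rho_{t+1}\le\psi(\rho_t)$ and $D(\Delta)\le r^*$. Conversely, $\theta=1$ gives $1/x_{t+1}=\psi(1/x_t)$. For $t\le r^*/2$, the number $1/x_t$ is at least a tower of height $\Omega(r^*)$. Hence $\rho_t\ge r^*$ for these $t$ when $\Delta$ is large.

(d) Here $x_1\ge c$, so an $(r,r)$-chain has $r^{r-1}\le1/c$. □

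The proof of Theorem 1 needs only a $(4\ell,L)$-chain with an integer $L\ge4\ell$. For a power curve and fixed $R$, the proof of (b) supplies $L=\Delta^{\Omega(1)}$. So for such curves Uniform, Proportional and every other rule of constant radius can lose a factor $\Delta^{\Omega(1)}$.

**Paying only for accepted offers.** So far, as in [18], every offer has counted against the budget. An alternative is to bound the expected payment, $\sum_ip_iF_i(p_i)\le B$, as in the ex ante constraint of [2]. Under this constraint, concavity alone gives doubly logarithmic bounds.

**Theorem 5.** *Suppose the budget bounds the expected payment. For arbitrary concave curves, the ratio $1-1/e-\varepsilon$ is attainable as in Theorem 3 with $O_\varepsilon(\log\log n)$ rounds, and in the Coverage model with radius $O_\varepsilon(\log\log\Delta)$. In the settings of Theorems 1 and 2, both orders are necessary for any constant ratio, even if every user has the curve $u/\tau$.*

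*Proof.* We use expected payments as the variables. For a curve $F$ that is not identically zero, $u\mapsto uF(u)$ is a continuous increasing bijection of $[0,\infty)$. Define $\hat F$ by $\hat F(uF(u))=F(u)$, and put $\hat F=0$ if $F=0$. The problem becomes that of Section 2 with the functions $\hat F_i$.

Let $F^{-1}(x)=\min\{u:F(u)\ge x\}$, where defined. This function is nonnegative, nondecreasing and convex, so $xF^{-1}(x)$ is convex. The region $\{(z,x):0\le x\le\hat F(z)\}$ equals $\{(z,x):x\ge0,\ z\ge xF^{-1}(x)\}$ and is therefore convex. So $\hat F$ is a curve.

By concavity of $F$, multiplying a positive acceptance probability by $\kappa>1$ requires multiplying the price by at least $\kappa$. The expected payment is then multiplied by at least $\kappa^2$. Hence $\hat F(\rho z)\le\sqrt\rho\,\hat F(z)$ for $\rho\ge1$, and Theorems 3 and 4(b) give the upper bounds.

For $F(u)=u/\tau$ we have $\hat F(z)=\sqrt{z/\tau}$. Theorems 1, 2 and 4(b) give the lower bounds. □

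## 7 Conclusion

The rounds and the hops needed for near-optimal pricing are both governed by the depth of the acceptance curves, and one ascending strategy serves both purposes. For square-root curves, and for all concave curves under a budget on expected payment, doubly logarithmically many rounds and hops suffice. In the worst case they are also necessary.

Three questions remain open. We have not optimized the dependence on $\varepsilon$. Our locality lower bound uses directed graphs in the Coverage or IC model, and does not cover undirected graphs or the LT model. Finally, our lower bound on rounds uses general submodular functions, and particular diffusion models might need fewer rounds.
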